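\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ts}{t^{\mathrm{strat}}_\alpha}

\title{Strategic Conformal Coverage from the Lowest Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individuals who are scored by a model may change their covariates to influence it. Csillag, Struchiner and Goedert showed that conformal prediction, calibrated on worst-case scores, keeps its coverage under all alterations in a given family at once. We give a simpler proof of their theorem. Let each of the $n+1$ data points take a turn as the test point, and consider the lowest of the resulting thresholds. It misses every point that is missed on its own turn, and it was calibrated to miss at most $\alpha(n+1)$ points. Exchangeability then gives the theorem. The proof needs no ranks, order statistics, tie-breaking, $p$-values or second calibration rule, and it cites no other result.
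\end{abstract}

\section{Introduction}

A predictive set is useful only if it contains the outcome as often as advertised. This is harder to ensure when the people being assessed react to the model, since the covariates seen after deployment then differ from those seen during calibration.

Strategic Conformal Prediction, due to Csillag, Struchiner and Goedert~\cite{csg}, addresses this by running split conformal prediction~\cite{papadopoulos,vgs} on the largest score that each individual can reach. Its main theorem is a marginal coverage guarantee, which they derive from the quantile lemma of~\cite{tbcr}. The theorem also follows from the validity of conformal or permutation $p$-values (e.g., \cite{vgs,harrison,tbr}; see also the book~\cite{abb}), and from conformal risk control~\cite{crc}, which already treats suprema over perturbations. The closest argument to ours is the recent leave-one-out proof of conformal risk control by Angelopoulos~\cite{angelopoulos}.

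These proofs are short, but they share a detour. Each introduces a second procedure that sees all $n+1$ points: a full-sample quantile, a $p$-value or a reference threshold. It then proves that this procedure is valid, and relates it to the one actually used.

In this paper we remove the detour by comparing the actual procedure with \emph{itself}, run on another subset of the data. The ingredients are known. Averaging over the held-out point is classical (e.g., \cite{hlw}), and choosing an extremal index is the usual way to count small $p$-values~\cite{vgs,harrison}. That a leave-one-out threshold meets the error budget on the whole sample is observed in~\cite{crc,angelopoulos}. What we add is that the lowest leave-one-out threshold makes the second procedure unnecessary. We do not know of an earlier proof that proceeds this way.

The paper contributes the following.
\begin{enumerate}
\item A self-contained proof of the main theorem of~\cite{csg}, consisting of one two-step inequality and its expectation. It covers exchangeable data, every $\alpha\in(0,1)$, infinite families of stochastic alterations, and tied or infinite worst-case scores.
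\item Short proofs of the companion guarantees. Group- and label-conditional coverage follow from the same inequality, and training-conditional coverage from Hoeffding's inequality.
\item A comparison with the earlier proofs, with an example showing that the step we remove is not being used implicitly.
\end{enumerate}

\section{Framework and Method}

Let $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$ for $i=1,\dots,n+1$. The first $n$ points are used for calibration, and $Z_{n+1}$ is the test point. Fix a score $s:\mathcal X\times\mathcal Y\to\R$ and a nonempty family $\D$ of possibly stochastic alterations $\Delta:\mathcal X\to\mathcal X$.\footnote{For stochastic alterations, $\Delta(X_i)$ means $\Delta(X_i,U_i)$, with seeds $U_i$ that are i.i.d.\ and independent of the data. One seed drives the whole family, so different alterations of a point may depend on each other arbitrarily. When points are permuted, their seeds move with them. Except in Theorem~\ref{thm:pac}, only exchangeability of the pairs $(Z_i,U_i)$ is used. As is implicit in~\cite{csg}, the $S_i$ are assumed measurable.}
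The predictive sets and the worst-case scores are
\[
C_t(x)=\{y\in\mathcal Y: s(x,y)\le t\},
\qquad
S_i=\sup_{\Delta\in\D}s(\Delta(X_i),Y_i)\in(-\infty,+\infty].
\]
We say that $t$ \emph{misses} point $i$ if $Y_i\notin C_t(\Delta(X_i))$ for some $\Delta\in\D$. By the definition of a supremum, this means exactly that $S_i>t$.

The threshold $\ts$ of~\cite{csg} is the infimum of the $t\in\R$ that satisfy the \emph{calibration condition}
\begin{equation}\label{eq:cal}
1+\sum_{i=1}^n\ind[S_i>t]\le\alpha(n+1),
\end{equation}
with $\inf\emptyset=+\infty$. The main theorem is the following.

\begin{theorem}[{\cite[Theorem 2.1]{csg}}]\label{thm:main}
If $Z_1,\dots,Z_{n+1}$ are exchangeable and $\alpha\in(0,1)$, then
\[
\P\bigl[\forall\Delta\in\D,\ Y_{n+1}\in C_{\ts}(\Delta(X_{n+1}))\bigr]\ge1-\alpha .
\]
\end{theorem}

Our method is to let $t_i$ be the threshold calibrated on all points but the $i$th, and $t_m$ the lowest of these. When $t_m$ is finite,
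\[
\sum_{i=1}^{n+1}\ind[S_i>t_i]\ \le\ 1+\sum_{i\ne m}\ind[S_i>t_m]\ \le\ \alpha(n+1),
\]
where the second step is just the calibration condition for $t_m$. Every term on the left has the miscoverage probability as its expectation. Appendix~\ref{app:proofs} gives this proof in full, followed by those of the other statements.

For independent data there is also a guarantee conditional on the calibration.

\begin{theorem}[{\cite[Theorem 2.2]{csg}}]\label{thm:pac}
Let $Z_1,\dots,Z_{n+1}$ be i.i.d., with $n\ge1$, and let $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\P\bigl[\forall\Delta\in\D,\ Y_{n+1}\in C_{\ts}(\Delta(X_{n+1}))\bigm|\ts\bigr]
\ge1-\alpha-\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
\end{theorem}

\subsection{Extensions to Groups and Labels}

For a measurable $G\subset\mathcal X\times\mathcal Y$, let $t^G_\alpha$ be the threshold computed from only those calibration points that lie in $G$, with their number in place of $n$ in~\eqref{eq:cal}.

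\begin{theorem}\label{thm:group}
If $Z_1,\dots,Z_{n+1}$ are exchangeable, $\alpha\in(0,1)$ and $\P[Z_{n+1}\in G]>0$, then
\[
\P\bigl[\forall\Delta\in\D,\ Y_{n+1}\in C_{t^G_\alpha}(\Delta(X_{n+1}))\bigm|Z_{n+1}\in G\bigr]\ge1-\alpha .
\]
\end{theorem}

The choice $G=G_j\times\mathcal Y$ gives the group-conditional guarantee of~\cite[Theorem 2.3]{csg}. As in the proof given there, the threshold is that of the group containing the \emph{unaltered} covariate. The choice $G=\mathcal X\times\{y\}$ gives their label-conditional guarantee for discrete labels.

\subsection{Additional Guarantee under Weaker Assumptions}

The argument uses only that thresholds can be compared and that they satisfy the calibration condition. It therefore also proves the following variant of conformal risk control~\cite[Theorem 1]{crc}. The loss need not be right-continuous, and the rule need not be symmetric or return the smallest admissible threshold.

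\begin{proposition}\label{prop:general}
Let $\alpha\in(0,1)$, let $\mathcal T$ be totally ordered, and let $\ell:\mathcal Z\times\mathcal T\to[0,1]$ be nonincreasing in its second argument. Let $\tau:\mathcal Z^n\to\mathcal T$ be such that $\ell(z_{n+1},\tau(z_1,\dots,z_n))$ is measurable, and every output $t=\tau(z_1,\dots,z_n)$ satisfies
\[
1+\sum_{i=1}^n\ell(z_i,t)\le\alpha(n+1)\qquad\text{or}\qquad \ell(\cdot,t)\equiv0 .
\]
Then $\E[\ell(Z_{n+1},\tau(Z_1,\dots,Z_n))]\le\alpha$ for all exchangeable $Z_1,\dots,Z_{n+1}$ in $\mathcal Z$.
\end{proposition}

\section{Comparison with Earlier Proofs}

We compare proofs of Theorem~\ref{thm:main} with their cited lemmas written out. All of them unfold the definition of the threshold and use exchangeability to average over indices. Table~\ref{tab:compare} lists what else each one needs.

\begin{table}[ht]
\centering\small
\caption{\textbf{Steps in the proofs of Theorem~\ref{thm:main}.} Here $j=\lceil(1-\alpha)(n+1)\rceil$.}
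\label{tab:compare}
\medskip
\begin{tabular}{p{0.21\textwidth}p{0.24\textwidth}p{0.45\textwidth}}
\toprule
\textbf{Proof} & \textbf{Second procedure} & \textbf{What must be shown}\\
\midrule
Quantile lemma \newline \cite{csg,tbcr}
& Quantile of all \newline $n+1$ scores
& (i) Replacing $+\infty$ by $S_{n+1}$ in the quantile preserves the coverage event. \newline (ii) That event says $S_{n+1}$ is among the $j$ smallest. \newline (iii) It has probability at least $j/(n+1)$, even with ties.\\
\addlinespace
$p$-values \newline \cite{vgs,harrison,tbr}
& $p_i=\frac{\#\{k\,:\,S_k\ge S_i\}}{n+1}$
& (i) A miss implies $p_{n+1}\le\alpha$. \newline (ii) At most $\alpha(n+1)$ indices have $p_i\le\alpha$.\\
\addlinespace
Risk control \newline \cite{crc,angelopoulos}
& Reference threshold $t^*$
& (i) The calibrated threshold is at least $t^*$. \newline (ii) Hence it misses no more than $t^*$ does. \newline (iii) $t^*$ is itself valid.\\
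\addlinespace
This paper
& None
& The lowest threshold misses every point that is missed on its own turn.\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Quantiles and $p$-values.}
These proofs translate the calibration condition into a statement about the position of the test score among all the scores, and then bound how many points can be in such a position. In our proof the calibration condition, as written, is already the required bound. Scores are never compared with one another, so ties play no role. The one analytic fact we use is that a finite $\ts$ satisfies~\eqref{eq:cal}. The $p$-value route can avoid this fact, and deals with the infimum in its translation step instead.

\paragraph{Reference thresholds.}
The proofs in~\cite[Theorem 1]{crc} and~\cite[Theorem 1 and Proposition 1]{angelopoulos} introduce
\[
t^*=\inf\Bigl\{t:\sum_{i=1}^{n+1}\ell(Z_i,t)\le\alpha(n+1)\Bigr\},
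\]
where in our setting $\ell(Z_i,t)=\ind[S_i>t]$. Ours can be read as the proof in~\cite{angelopoulos} with the definition of $t^*$, the appeal to its minimality and the proof of its validity all deleted. In their place we take the minimum of $n+1$ numbers. In Theorem~\ref{thm:main} a finite $t_m$ happens to equal $t^*$, but we never need to know this.

The validity of $t^*$ is not hidden in our argument, because the argument also works when $t^*$ is invalid. Take $\ell(z,t)=\ind[t\le0]$ and $\tau\equiv1$. Then $t^*=0$ has risk $1$, while the proof of Proposition~\ref{prop:general} applies unchanged.

\paragraph{Training-conditional coverage.}
The proof of Theorem~\ref{thm:pac} in~\cite{csg} follows~\cite{bian}, using empirical and population $p$-values and the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. That a binomial tail bound suffices is due to Vovk~\cite{vovk12}, and the use of monotonicity to avoid uniform convergence also appears in~\cite{rcps}. Our proof is a version of theirs, phrased so that atoms need no separate treatment. We claim no new idea for it.

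\section{Conclusion}

Strategic conformal coverage follows from applying the calibration condition once, to the lowest leave-one-out threshold. Since the earlier proofs were already short, the saving is a few steps. Those steps, however, include all of their intermediate lemmas, and what is left is the definition of the method, a minimum and an expectation.

\appendix

\section{Proofs}\label{app:proofs}

We restate the results in terms of misses, recalling that $t$ misses point $i$ exactly when $S_i>t$.

\begin{theorem}[Theorem~\ref{thm:main} in the main text]
For exchangeable data and $\alpha\in(0,1)$, we have $\P[S_{n+1}>\ts]\le\alpha$.
\end{theorem}

\begin{proof}
The left side of~\eqref{eq:cal} is a right-continuous step function of $t$, equal to $n+1$ for all sufficiently negative $t$. So a calibrated threshold is either $+\infty$ or a real number satisfying its calibration condition.

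Let $t_i$ be the threshold calibrated on the $n$ points other than $Z_i$, so that $t_{n+1}=\ts$. Let $t_m$ be a lowest one among $t_1,\dots,t_{n+1}$. If $t_m$ is finite, then
\begin{equation}\label{eq:key}
\sum_{i=1}^{n+1}\ind[S_i>t_i]\ \le\ 1+\sum_{i\ne m}\ind[S_i>t_m]\ \le\ \alpha(n+1),
\end{equation}
by $t_i\ge t_m$ and the calibration condition for $t_m$. If $t_m=+\infty$, the left side is $0$, so it is again at most $\alpha(n+1)$.

Swapping points $i$ and $n+1$ preserves the joint law and turns the event $S_i>t_i$ into $S_{n+1}>t_{n+1}$. Taking expectations therefore gives $(n+1)\,\P[S_{n+1}>\ts]\le\alpha(n+1)$.
\end{proof}

The next proof is the only one that uses an outside result, Hoeffding's inequality~\cite{hoeffding}: if $W$ is binomial with parameters $n$ and $p$, then $\P[W\le n(p-\epsilon)]\le e^{-2n\epsilon^2}$ for every $\epsilon>0$.

\begin{theorem}[Theorem~\ref{thm:pac} in the main text]
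Let the data be i.i.d., $n\ge1$, $\alpha,\delta\in(0,1)$ and $\epsilon=\sqrt{\log(1/\delta)/(2n)}$. With probability at least $1-\delta$, we have $\P[S_{n+1}>\ts\mid\ts]\le\alpha+\epsilon$.
\end{theorem}

\begin{proof}
Put $r(t)=\P[S_{n+1}>t]$. By independence, the conditional probability in the statement is $r(\ts)$. Let $B=\{t\in\R:r(t)>\alpha+\epsilon\}$, and let $A_t$ be the event that $t$ satisfies~\eqref{eq:cal}. Since $r(+\infty)=0$ and a finite $\ts$ satisfies~\eqref{eq:cal},
\[
\{r(\ts)>\alpha+\epsilon\}\subset\bigcup_{t\in B}A_t .
\]
Fix $t\in B$. On $A_t$ we have $\sum_{i=1}^n\ind[S_i>t]\le\alpha n\le n(r(t)-\epsilon)$, so Hoeffding's inequality gives $\P[A_t]\le\delta$.

If $B$ is empty we are done. Otherwise, choose $u_1\le u_2\le\cdots$ in $B$ such that every element of $B$ is at most some $u_k$. The events $A_t$ increase with $t$, so the union equals $\bigcup_kA_{u_k}$ and has probability $\lim_k\P[A_{u_k}]\le\delta$.
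\end{proof}

The last two proofs reuse~\eqref{eq:key}.

\begin{theorem}[Theorem~\ref{thm:group} in the main text]
For exchangeable data and $\alpha\in(0,1)$, we have $\P[Z_{n+1}\in G,\ S_{n+1}>t^G_\alpha]\le\alpha\,\P[Z_{n+1}\in G]$.
\end{theorem}

\begin{proof}
Let $I=\{i\le n+1:Z_i\in G\}$, and let $t_i$ be the threshold calibrated on the points indexed by $I\setminus\{i\}$, so that $t_{n+1}=t^G_\alpha$. The bound on the left side of~\eqref{eq:key} is deterministic and holds for any number of points. Applied to the $|I|$ points in $G$, it reads
\[
\sum_{i=1}^{n+1}\ind[Z_i\in G,\ S_i>t_i]\ \le\ \alpha\sum_{i=1}^{n+1}\ind[Z_i\in G],
\]
which also holds when $I$ is empty. By exchangeability, the terms of each sum have equal expectations. Take expectations and divide by $n+1$.
\end{proof}

\begin{proposition}[Proposition~\ref{prop:general} in the main text]
Under the hypotheses of Proposition~\ref{prop:general}, we have $\E[\ell(Z_{n+1},\tau(Z_1,\dots,Z_n))]\le\alpha$.
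\end{proposition}

\begin{proof}
Let $t_i=\tau(Z_{i+1},\dots,Z_{n+1},Z_1,\dots,Z_{i-1})$, and let $t_m$ be a lowest one. By monotonicity,
\[
\sum_{i=1}^{n+1}\ell(Z_i,t_i)\le\sum_{i=1}^{n+1}\ell(Z_i,t_m).
\]
By the hypothesis on $\tau$, the right side is either $0$ or at most $1+\sum_{i\ne m}\ell(Z_i,t_m)\le\alpha(n+1)$. Cyclic shifts preserve the joint law, so every term on the left has expectation $\E[\ell(Z_{n+1},t_{n+1})]$. Take expectations and divide by $n+1$.
\end{proof}

\end{document}
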